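\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\newcommand{\smat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\ord}{ord}
\numberwithin{equation}{section}

\begin{document}

\title[Cyclic Jacobi methods for $5\times5$ matrices]{Every cyclic Jacobi method converges on real symmetric $5\times5$ matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Jacobi method with rotation angles in $[-\pi/4,\pi/4]$ and with zero pivots skipped. We prove that it converges for every real symmetric matrix of order $n\le5$ under every cyclic pivot strategy. This was known for $n\le4$. We also show that the off-norm satisfies $S(A^{[t+2]})\le\gamma S(A^{[t]})$ for $t\ge t_0$, where $t$ counts sweeps, $\gamma<1$ is an absolute constant, and $t_0$ depends on the matrix and the strategy. The convergence result carries over to the one-sided Jacobi method.
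\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the old question of whether the cyclic Jacobi method converges regardless of the order of the pivots. Begovi\'c Kova\v c and Hari~\cite{BH4} answered it for real symmetric matrices of order $4$. Here it is answered for order $5$, where there are $10!$ cyclic strategies.

Global convergence is known for the serial strategies~\cite{FH}, for those weakly equivalent to them~\cite{SS}, and for the generalized serial strategies~\cite{HB}. Later work treats Hermitian matrices and the de Rijk strategy~\cite{HBc,H25}. For an arbitrary cyclic strategy, the diagonal always converges~\cite{Mas}, and the whole matrix converges if the angles are suitably truncated~\cite{Hen,BP}. For the untruncated method, $n=4$ is the largest order for which we know of a proof covering all cyclic strategies.

Starting from a real symmetric $n\times n$ matrix $A^{(0)}=A$, the method computes $A^{(k+1)}=R_k^TA^{(k)}R_k$. Here $R_k$ is the rotation in the plane of the \emph{pivot pair} $(i,j)$, $i<j$, with $(i,j)$-entry $-\sin\phi_k$, and
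\begin{equation}\label{angle}
\tan2\phi_k=\frac{2a_{ij}^{(k)}}{a_{ii}^{(k)}-a_{jj}^{(k)}},\qquad |\phi_k|\le\frac\pi4,\qquad \phi_k=0\ \text{ if }a_{ij}^{(k)}=0.
\end{equation}
If only the denominator vanishes, either of $\pm\pi/4$ may be taken. The \emph{off-norm} $S(A)=(\sum_{r<s}a_{rs}^2)^{1/2}$ obeys $S^2(A^{(k+1)})=S^2(A^{(k)})-(a_{ij}^{(k)})^2$, so the pivots tend to zero. We write $A^{[t]}$ for the matrix after $t$ sweeps.

The main theorem of~\cite{BH4} says that for $n=4$ one has $S(A^{[t+3]})\le\gamma S(A^{[t]})$, $t\ge1$, with an absolute $\gamma<1$. We prove convergence for $n\le5$, together with an inequality of this form over two sweeps. Our inequality is asserted only from a sweep $t_0$ that depends on the matrix and the strategy. We do not decide whether a bound with a uniform $t_0$ exists for $n=5$.

The proof studies limits of a process that fails to converge. A first limit, in which the angles act as free parameters, is close in spirit to the Jacobi operators of Henrici and Zimmermann~\cite{HZ}. It settles $n\le4$ and leaves one configuration for $n=5$. That configuration involves the parallel orderings of order $4$, whose special role goes back to Hansen~\cite{Han} and is analysed in~\cite{BHp}. A second, rescaled limit turns it into an overdetermined algebraic system, which we show to have no solution. In one case we use a $2$-adic valuation on $\mathbb R$, a device familiar from~\cite{Mon}.

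Section~\ref{sec:str} fixes the terminology and states the main theorem. Section~\ref{sec:aux} constructs the two limits and analyses them. The theorem is proved in Section~\ref{sec:proof} and applied in Section~\ref{sec:appl}.

\section{Cyclic pivot strategies and pivot orderings}\label{sec:str}

Let $\mathbf P_n=\{(r,s):1\le r<s\le n\}$ and $N=n(n-1)/2$. A \emph{cyclic strategy} repeats one ordering of $\mathbf P_n$ indefinitely. Each repetition is a \emph{sweep} or \emph{cycle}, so $A^{[t]}=A^{(tN)}$. Two consecutive steps with disjoint pivot pairs can be interchanged without changing their result.

The set $\mathbf P_4$ consists of three \emph{matchings},
\[
\{(1,2),(3,4)\},\qquad\{(1,3),(2,4)\},\qquad\{(1,4),(2,3)\}.
\]
An ordering of $\mathbf P_4$ is \emph{parallel} if the two pairs of each matching are cyclically adjacent.

\begin{Theorem}\label{tm:main}
Let $A$ be a real symmetric matrix of order $n\le5$. Under every cyclic pivot strategy, the Jacobi method with angles~\eqref{angle} converges to a diagonal matrix. Moreover, there is an absolute constant $\gamma<1$ such that
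\[
S(A^{[t+2]})\le\gamma S(A^{[t]}),\qquad t\ge t_0,
\]
where $t_0$ may depend on $A$ and on the strategy.
\end{Theorem}

The proof is given in Section~\ref{sec:proof}.

\section{Auxiliary results}\label{sec:aux}

\subsection{Limit processes}

The convergence of the diagonal is due to Mascarenhas~\cite{Mas}. We include the short argument.

\begin{Lemma}\label{lm:diag}
The diagonal of $A^{(k)}$ converges. Its largest entry is nondecreasing and its smallest entry is nonincreasing.
\end{Lemma}

\begin{proof}
A step moves $a_{ii}$ and $a_{jj}$ away from each other, each by $|a_{ij}\tan\phi_k|$. By convexity, the bounded quantity $\sum_{r<s}|a_{rr}-a_{ss}|$ grows by at least twice this amount. So the changes are summable.
\end{proof}

Indices whose diagonal entries have the same limit form a \emph{cluster}. By compactness, every sequence $t\to\infty$ has a subsequence along which $A^{(tN+k)}\to B^{(k)}$ and $\phi_{tN+k}$ converges, for every $k\ge0$. We call $(B^{(k)})$ a \emph{limit process}. Its pivots are zero, and its angles are zero whenever the pivot indices lie in different clusters.

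\begin{Lemma}\label{lm:three}
Let each of the vectors $z^{(k)}$, $k\ge1$, arise from $z^{(k-1)}$ by rotating some disjoint pairs of coordinates through angles in $[-\pi/4,\pi/4]$. Suppose that each coordinate vanishes along an arithmetic progression of times with difference $N$, and takes part in at most three rotations in any $N$ consecutive steps. Then $z^{(k)}=0$ for all $k$.
\end{Lemma}

\begin{proof}
Between two of its prescribed zeros, a coordinate takes at most two other values. Each of them is either produced from zero by one rotation or turned into zero by one rotation. Its modulus is therefore at most $2^{-1/2}$ times that of another coordinate at a time at most $N$ steps away. Thus $M=\limsup\|z^{(k)}\|_\infty$ satisfies $M\le M/\sqrt2$. Since $\|z^{(k)}\|_2$ is constant, it is zero.
\end{proof}

\begin{Proposition}\label{pr:red}
Suppose that $n\le5$ and $S(A^{(k)})\not\to0$. Then $n=5$. After renumbering the indices and replacing $A$ by $\alpha A+\beta I$, $\alpha\ne0$, every limit process has the form $B^{(k)}=\operatorname{diag}(E^{(k)},-1)$, where $E^{(k)}$ is $4\times4$ with zero diagonal. Furthermore:
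\begin{itemize}
\item[(i)] The ordering induced on $\mathbf P_4$ is parallel, and its limit angles are $\pm\pi/4$.
\item[(ii)] Between the steps of one matching and those of the next, $E^{(k)}$ has entries $\pm\mu$ on the third matching and zeros elsewhere. Here $\mu>0$ is a constant.
\item[(iii)] The eigenvalues of $A$ are $\mu,\mu,-\mu,-\mu,-1$.
\end{itemize}
\end{Proposition}

\begin{proof}
If there is one cluster, Lemma~\ref{lm:diag} shows that the diagonal never changes. Then all pivots vanish and $A$ is diagonal. So there are at least two clusters.

Consider a limit process. An entry of the block belonging to distinct clusters $I,J$ takes part in $|I|+|J|-2\le3$ rotations per cycle. An off-diagonal entry inside $I$ takes part in $2|I|-4$. By Lemma~\ref{lm:three}, nonzero off-diagonal entries can occur only inside a cluster of size $4$. This gives $n=5$ and the stated form, with $E^{(k)}=(e_{rs})\ne0$.

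Suppose three consecutive pairs of the induced ordering lie in different matchings. They form a triangle or a star, and the other three pairs form its complement. So, cyclically, a triangle is followed by a star. Name the triangle $(1,2),(1,3),(2,3)$, in this order. Before the step $(1,3)$ we have $e_{12}=e_{13}=0$. That step multiplies $e_{23}$ by a cosine, so $e_{23}=0$ too. Each entry of the star is then only multiplied by cosines until it becomes the pivot. Hence $E=0$, a contradiction.

Now write the sequence of matchings as a cyclic word in which each of $\mathsf a,\mathsf b,\mathsf c$ occurs twice. If the two letters $\mathsf b$ are not adjacent, each has two equal neighbours. The word is then $\mathsf{abacbc}$, which contains three consecutive distinct letters. So the ordering is parallel.

Between two matchings, the entries of both vanish. Let the next matching be $(1,2),(3,4)$, with cosines $c,c'$ and sines $s,s'$, and let it be followed by $(1,4),(2,3)$. The latter pivots vanish, so
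\[
cc'e_{14}+ss'e_{23}=ss'e_{14}+cc'e_{23}=0.
\]
Hence $|ss'|=cc'$, both angles are $\pm\pi/4$, and $|e_{14}|=|e_{23}|=\lim S(A^{(k)})/\sqrt2=:\mu$. Finally, $B^{(k)}$ has the spectrum of $A$.
\end{proof}

In the rest of this section we assume the situation of Proposition~\ref{pr:red} and derive a contradiction.

\subsection{The rescaled process}

Call $(i,5)$ a \emph{border step} with \emph{label} $i$, and call the other steps \emph{inner}. The two steps of a matching form a \emph{round}. The border steps between two rounds form a \emph{gap}, possibly empty. Border steps between the two steps of a round form an \emph{insert}, and a round without an insert is \emph{plain}.

By interchanging disjoint steps, we arrange that every insert begins with a label from the first pair of its round and ends with a label from the second pair. If these pairs are $\{i,i'\}$ and $\{j,j'\}$, the possible inserts are
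\[
ij,\qquad ii'j,\qquad ijj',\qquad ii'jj',\qquad iji'j'.
\]
Put $\nu=1-\mu^2$ and $q(a,c)=a^2+c^2-2\mu ac=\nu a^2+(c-\mu a)^2$.

\begin{Lemma}\label{lm:res}
There are a limit process and an infinite sequence of \emph{states} $(v,\eta)\in\mathbb R^4\times[0,\infty)^4$ with $\eta\ne0$, each defined up to scaling $(v,\eta)\mapsto(sv,s^2\eta)$, $s\neq0$, which obey these rules.
\begin{itemize}
\item[(R1)] Before an inner step $(i,j)$ we have $\eta_i=\eta_j$. The step rotates $v$ through the limit angle. It preserves $\eta_i+\eta_j$ and the other components of $\eta$.
\item[(R2)] A border step with label $i$ subtracts $v_i$ times the $i$th column of $I+E$ from $v$, and subtracts $v_i^2$ from $\eta_i$. If the result is $(0,0)$, we speak of a \emph{collapse}, and the next state is instead some state with $v_i=0$.
\item[(R3)] In a gap, including its two ends, $e_{ij}=\mu$ implies $\nu(\eta_i+\eta_j)=q(v_i,v_j)$. If $\mu=1$, it implies $v_i=v_j$ and $\eta_i+\eta_j=v_i^2$.
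\end{itemize}
\end{Lemma}

\begin{proof}
For $i\le4$ put $v_i=a_{i5}^{(k)}$ and $\eta_i=-a_{ii}^{(k)}$, and let $\rho_k^2=\|v\|^2+\sum\eta_i$. Then $\rho_k\to0$, and $\eta\ge0$ by Lemma~\ref{lm:diag}. For large $k$, the sum $\sum\eta_i=1+a_{55}^{(k)}$ is nonincreasing. If it vanished, all later pivots would vanish and $A^{(k)}$ would be diagonal. So $\rho_k>0$.

A border step has angle $\phi=v_i(1+o(1))$. It adds $v_i\tan\phi$ to $a_{ii}$, and for $j\ne i$ it replaces $(a_{ij},v_j)$ by
\[
(a_{ij}\cos\phi+v_j\sin\phi,\ v_j\cos\phi-a_{ij}\sin\phi).
\]
This is (R2) with errors $o(\rho_k)$ in $v$ and $o(\rho_k^2)$ in $\eta$. In an inner step, $|a_{ij}\tan\phi|\le\rho_k^2$ and $|\phi|\to\pi/4$. Hence $a_{ij}=O(\rho_k^2)$ and $\eta_j-\eta_i=2a_{ij}\cot2\phi=o(\rho_k^2)$. In all steps $\rho_{k+1}=O(\rho_k)$, and inner steps preserve $\rho_k$.

Consider a gap before the round $(1,2),(3,4)$, with $a_{14}\to\mu$. The formulas above give $a_{12},a_{34}=O(\rho_k^2)$ throughout the gap, and $a_{13},a_{24}\to0$. The matrix $C=(A^{(k)})^2-\mu^2I$ therefore has
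\begin{gather*}
c_{14}=v_1v_4-\mu(\eta_1+\eta_4)+o(\rho_k^2),\qquad c_{55}=\nu+o(1),\\
c_{15}=\mu v_4-v_1+o(\rho_k),\qquad c_{45}=\mu v_1-v_4+o(\rho_k).
\end{gather*}
By Proposition~\ref{pr:red}(iii), $C$ has rank at most one, so $c_{14}c_{55}=c_{15}c_{45}$. If $\mu=1$, then $C=0$. These relations give (R3) in the limit.

Pass to a subsequence of sweeps along which $(v/\rho_k,\eta/\rho_k^2)$ and $\rho_{k+1}/\rho_k$ also converge at each subsequent step. The limits are nonzero and obey the rules, with a collapse where the ratio tends to zero. If $\eta=0$ in some state, then all later border steps have $v_i=0$, and Lemma~\ref{lm:three} gives $v=0$. Hence $\eta\ne0$.
\end{proof}

In each gap we choose the signs of the basis vectors so that the nonzero entries of $E$ equal $\mu$. We display $v$ as an array $\smat abcd$, also called the state. Its rows are the pairs of the next round, its columns are those of the round after that, and its diagonals are those of the preceding round. Arrays are \emph{equivalent} under scaling, interchanging the rows or the columns, and negating a column. We may also make the nonzero entries of $E$ equal to $-\mu$. This \emph{sign change} negates the bottom row and replaces $\mu$ by $-\mu$ in all rules. Unless we invoke it, $\mu>0$.

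The \emph{energy} of a column is the sum of its two numbers $\eta_i$. It equals $q/\nu$ if $\nu\ne0$. A state is \emph{balanced} if the two energies agree. The rules now read as follows.
\begin{itemize}
\item A step in a gap at the entry $a$, its \emph{pivot}, replaces the column $(a,c)$ by $(0,c-\mu a)$ and lowers its energy by $a^2$.
\item A plain round requires a balanced state and acts by
\[
\cR\mat abcd=\mat{a+b}{c-d}{c+d}{a-b}.
\]
The labels of the top row move to the main diagonal, in an unspecified order.
\item In a round with an insert, let the top row be the first pair. We keep the coordinates of the preceding gap and apply $\cR$ at the end. The top labels correspond to the directions $(1,1)$ and $(1,-1)$. A step with such a label subtracts from the top row its orthogonal projection on that direction, and subtracts $\mu$ times this projection from the bottom row. Steps with bottom labels act as in a gap.
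\item If an insert contains no collapse, then by (R1) the initial energies of the two columns become equal when each is reduced by the square of the pivot, if any, at its bottom label.
\end{itemize}

Write $[U,V,g]=\smat UggV$. An insert ends with a zero in the bottom row, so the state after its round is equivalent to some $[U,V,g]$. Since $q(U,g)-q(g,V)=(U-V)(U+V-2\mu g)$, a balanced state of this form is of the \emph{first kind}, $[m,m,g]$, or of the \emph{second kind}, $[\mu g+u,\mu g-u,g]$. The respective images under $\cR$ are
\begin{equation}\label{kinds}
\mat{m+g}{g-m}{m+g}{m-g},\qquad
\mat{(1+\mu)g+u}{(1-\mu)g+u}{(1+\mu)g-u}{(\mu-1)g+u}.
\end{equation}
The columns of the last array have $q=2(1\pm\mu)(\nu g^2+u^2)$.

\begin{Lemma}\label{lm:zero}
No column vanishes at the end of a gap. Moreover, $\mu<1$.
\end{Lemma}

\begin{proof}
Let the labels be $\smat1243$ and let the first column vanish. Then $\eta_1=\eta_4=0$, so $\eta_2=0$ by (R1), and $\eta_3>0$. Thus the round has an insert. Steps with labels $1,2,4$ must have zero pivots, and the first step of the insert gives $v_2=0$. By (R3), $\mu<1$ and $\eta_3=v_3^2/\nu>v_3^2$. So $\eta_3>0=\eta_4$ after the insert, contrary to (R1).

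Let $\mu\ge1$. By (R3), a column with a zero entry vanishes, so all gaps are empty. An insert uses at least two of the four border steps, so some round with an insert is followed by a plain round. The result is one of the arrays~\eqref{kinds}. If $\mu=1$, it is the first array with $m=g$, which has a zero column. If $\mu>1$, the second column of the first array vanishes or has negative energy. The energies of the second array have opposite signs or both vanish. All of this is impossible.
\end{proof}

From now on $w$ denotes a square root of $\nu$, of whichever sign is convenient. The numbers $(1\pm w)/\mu$ are reciprocal, and they are the roots of $\varrho+1/\varrho=2/\mu$.

\begin{Lemma}\label{lm:coll}
There is no collapse in an insert, or in a gap that follows a plain round. A collapse in any other gap requires a step in each column, and the first step in each column must annihilate that column.
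\end{Lemma}

\begin{proof}
After a plain round, the balance condition becomes
\begin{equation}\label{after}
ad+bc=\mu(ab+cd).
\end{equation}
The array $K=\smat11\mu\mu$ has no zero entry, violates~\eqref{after}, and is not equivalent to any $[U,V,g]$. So no gap ends with a state equivalent to $K$.

Consider the first collapse in a gap. If the first step in a column does not annihilate it, neither does the second. So at the start of the gap each column is a multiple of $(1,\mu)$ or $(\mu,1)$. After a plain round, \eqref{after} then forces one column to vanish, and the state before that round was equivalent to $K$. After an insert, the state $[U,V,g]$ must have $g\ne0$, and the last assertion follows.

Consider the first collapse in an insert. Just before it, $v$ is a nonzero multiple of the relevant column of $I+E$. This column is nonzero at both labels of the other row, so the step does not directly follow a step in the other row. If it is the first step, or $i'$ directly after $i$, then initially the bottom row is $\mu$ times the top row and $\eta$ vanishes at the bottom labels. The initial state is then balanced, hence equivalent to $K$.

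If it is $j'$ directly after $j$, then before $j$ the top row is $\mu$ times the bottom row. So the insert is $ijj'$, and the initial state is equivalent to $\smat{\mu+h}{\mu-h}{1+\mu h}{1-\mu h}$. The two bottom pivots are equal, so this state is balanced. This gives $h=0$, and again $K$.
\end{proof}

\subsection{Plain rounds}

We collect five consequences of the rules.

\smallskip\noindent\textbf{(T1)} Let a state with a zero entry enter a plain round. It is equivalent to $\smat0Zxy$ with $x^2=q(Z,y)$, and it becomes $[y+x,y-x,Z]$. The labels of the top row move to the entries $Z$. We have $Z\ne0$, since otherwise a zero column would persist to the end of the next gap. Write $y=(\mu+w\kappa)Z$ and $x=w\ell Z$, so that $\ell^2=1+\kappa^2$. With $\xi=\kappa+\ell$, the new state is
\[
M(\xi)=[X,Y,1],\qquad X=\mu+w\xi,\quad Y=\mu-w/\xi,\quad 2\kappa=\xi-1/\xi.
\]
Its energies are $1+\xi^2$ and $1+\xi^{-2}$, and $M(\xi)$ is equivalent to $M(-1/\xi)$.

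\smallskip\noindent\textbf{(T2)} Let $M(\xi)$ be followed by a nonempty gap that touches only the first column, and then by a plain round. Then $|\xi|\ge1$. If the last step is at the position of $X$, the new parameter in (T1) is $\kappa'=-1/\xi$. Otherwise $\mu+w\kappa'=1/Y$. For a gap with a single step, balance gives
\begin{align*}
&\text{type X (pivot $X$):}&&(\mu+w\xi)^2=\xi^2-\xi^{-2},\\
&\text{type Z (pivot $1$):}&&1=\xi^2-\xi^{-2}.
\end{align*}
In type Z the new state is $[1+w\xi,1-w\xi,\mu-w/\xi]$.

\smallskip\noindent\textbf{(T3)} If the round in (T1) is followed by an empty gap and a plain round, then $\kappa=0$. That is, $y=\mu Z$ and $x=\pm wZ$. The state after both rounds is the second array in~\eqref{kinds} with $g=1$, $u=\pm w$. One of its rows is $(1\pm w)/\mu$ times the other, and its energies are in the ratio $(1+\mu):(1-\mu)$.

\smallskip\noindent\textbf{(T4)} If both columns in (T1) have a zero entry, the new state is $[1,-1,1]$. Suppose the next gap has at most two steps and is followed by a plain round. Balance forces this gap to be nonempty and to touch only the column $(1,-1)$. The round then produces $[1+x,1-x,1]$ with $x^2=2-2\mu$, which is not balanced. If the gap has one step, then $x=\pm(1+\mu)$. In that case $\mu=\sqrt5-2$, the state is $[\sqrt5,-\mu,1]$, and its energies differ by $4$.

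\smallskip\noindent\textbf{(T5)} Let $[U,V,g]$ pass through two plain rounds with no border step before or between them. By~\eqref{kinds}, it is $[m,m,g]$ with $g/m=(1\pm w)/\mu$, and the result is $\smat ggmm$.

\begin{Proposition}\label{pr:none}
Some round has an insert.
\end{Proposition}

\begin{proof}
Suppose all rounds are plain. If a gap touches both columns, then by (T4) the next two gaps have one step each. The second of them starts from $[\sqrt5,-\mu,1]$ and needs a pivot $\pm2$, which is impossible. So each gap touches at most one column, and the numbers of steps in consecutive gaps $G_0,G_1,G_2$ may be taken to be $(2,2,0)$ or $(2,1,1)$.

\emph{Case $(2,2,0)$.} Let $G_1$ start from $M(\xi)=[X,Y,1]$ and touch the first column. By (T3), $Y\in\{\mu,1/\mu\}$. Hence $Y=1/\mu$ and $X=0$. The untouched column of $G_0$ gives $(X+Y)/2=(1\pm w)/\mu$, so $\mu^2=3/4$. Two steps on $(0,1)$ leave $q=3/4$ or $9/16$, whereas $q(1,Y)=1/3$.

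\emph{Case $(2,1,1)$.} Let the labels be $i_1,i_2$ in $G_0$, then $i_3$ in $G_1$ and $i_4$ in $G_2$. Let successive gaps start from $M(\xi_0),M(\xi_1),\dots$, with $|\xi_r|\ge1$. The pair $\{i_3,i_4\}$ is a column in $G_0$, hence a row in $G_1$. So the step $i_4$ has type Z, and $4\kappa_2^2=\sqrt5-2$.

Suppose $i_3$ has type X. Then $\{i_2,i_3\}$ and $\{i_1,i_4\}$ are the diagonals in $G_0$, so $i_2$ is at the position of $X$. By (T2), $|\kappa_1|\le1$, so $|\xi_1|\le1+\sqrt2$ and $|\kappa_2|\ge\sqrt2-1$. This is a contradiction.

So $i_3$ has type Z. Then $\{i_2,i_4\}$ is a diagonal in $G_0$, and $i_2$ is at an entry $1$. Put $\mu=\cos\theta$, $w=\sin\theta$ and $\xi_r=\cot\delta_r$, where $0<|\delta_r|\le\pi/4$. In each gap, (T2) gives $\cot2\delta_{r+1}=\tan(\theta+\delta_r)$. Hence $2\delta_3\equiv\delta_1+\delta_2\pmod\pi$. As $|\delta_1|=|\delta_2|$, we obtain
\[
\delta_1=\delta_2=\delta_3=\delta,\qquad \theta\equiv\frac\pi2-3\delta\pmod\pi,\qquad \cot^2\delta=\frac{1+\sqrt5}2.
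\]
Balance after the double step requires $\mu^2(1-\mu X)^2=\nu(1+\xi_3^{-2})$, that is, $|\sin3\delta\sin2\delta|=|\tan\delta|$. The two sides are $0.88\ldots$ and $0.78\ldots$.
\end{proof}

\subsection{Inserts of length three and four}

From now on $G_0$ is the gap before a round with an insert, and $G_1,G_2$ are the next two gaps.

\begin{Proposition}\label{pr:long}
Every insert has length two.
\end{Proposition}

\begin{proof}
If an insert is longer, the other two rounds are plain. Let $\smat abcd$ be the state entering the insert.

\emph{Insert $ii'jj'$.} All gaps are empty, and $G_1$ starts from $[U,V,0]$. This contradicts (T4).

\emph{Insert $iji'j'$.} By (T5) the entering state is $\smat\varrho\varrho11$ with $\varrho=(1+w)/\mu$. It is balanced, so the pivots of $j$ and $j'$ have equal moduli. But the second is $1-\mu^2/2$ times the first if $i$ has direction $(1,1)$, and $1-(1+w)^2/2$ times the first otherwise. Both factors lie in $(-1,1)$.

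\emph{Insert $ijj'$.} Again $G_1$ starts from $[U,V,0]$, and at its end each column has a zero. By (T4), $i'$ lies in $G_2$, $\mu=\sqrt5-2$, and the entering state is equivalent to $[\sqrt5,-\mu,1]$. Take $i$ in direction $(1,-1)$. The bottom pivots are $c-\mu(a-b)/2$ and $d+\mu(a-b)/2$, so
\[
d^2-c^2+\mu(a-b)(c+d)=\pm4.
\]
The last term on the left is nonzero and has modulus less than $1$. But $|d^2-c^2|$ is either $4$ or less than $1$.

\emph{Insert $ii'j$.} With $j$ at the bottom right, $G_1$ starts from $[-V,V,g]$, where $g=c-\mu a$ and $V=\mu(d-\mu b)$. If $j'$ lies in $G_1$, its pivot is $g$. Then (T3) gives $g=\pm\mu V$ and $(1+\mu^2)^2V^2=\nu V^2$, which is impossible. Otherwise $G_1$ is empty, and balance gives $gV=0$. By (T4) the entering state is again equivalent to $[\sqrt5,-\mu,1]$. No column of it is a multiple of $(1,\mu)$ or $(\mu,1)$, so $gV\ne0$.
\end{proof}

\subsection{One insert of length two}

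For an insert $ij$ we use the following \emph{normal form}. The label $j$ is at the bottom right, and $i$ has direction $(1,-1)$. The insert and the round then act by
\begin{equation}\label{normal}
\mat{m+h}{m-h}{g+\mu h}{p-\mu h}\to\mat mmgp\to\mat m{m-\mu p}g0\to[U,V,g],
\end{equation}
where $U=2m-\mu p$ and $V=\mu p$. Initially the energy of the second column exceeds that of the first by $p^2$. Equivalently,
\begin{equation}\label{B}
(m-\mu p)^2-(g-\mu m)^2=\nu m(m+4h).
\end{equation}
In $G_0$ the label $j'$ is at the bottom left, and in $G_1$ the label $i'$ is at $U$. If $i'$ is at the top left in $G_0$, then $j'$ is at the top right in $G_1$. If $i'$ is at the top right in $G_0$, then $j'$ is at the bottom left in $G_1$.

If $[U,V,g]$ is balanced, \eqref{B} becomes
\begin{align}
&\text{first kind:}&&m=\mu p\ne0,&&(g-\mu m)^2=-\nu m(m+4h),\label{B1}\\
&\text{second kind:}&&m=\mu g\ne0,&&u^2=\nu g(g+4\mu h),\quad u=m-\mu p.\label{B2}
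\end{align}

\begin{Proposition}\label{pr:one}
If there is exactly one insert, then $G_1$ and $G_2$ have one step each.
\end{Proposition}

\begin{proof}
We list the numbers of steps in $(G_1,G_2,G_0)$ and exclude the five other cases.

\smallskip\emph{Case $(2,0,0)$.} By (T3), the bottom row of the entering state is $\varrho=(1+w)/\mu$ times the top row, and the energy ratio gives $2mh=-\mu(m^2+h^2)$. Hence $g+p=2\varrho m$ and $g-p=2\varrho wh\ne0$. In particular $V\ne\mu g$. A collapse in $G_1$ would require $j'$ to annihilate $(g,V)$ with pivot $g$, so there is none.

By (T3), one column in $G_1$ is untouched. It must be $(g,V)$, so $g=\mu V=\mu^2p$ and $h/m=-w/(2-w^2)$. The final zero is in the row of $V$, so the order of the steps is $i',j'$. Balance gives $\mu^2(U-V)=\pm wV$, which reduces to $w^2+w-2=\pm1$. Thus $w=(\sqrt5-1)/2$. But then $\mu=-2mh/(m^2+h^2)=2/3$, contrary to $\mu^2+w^2=1$.

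\smallskip\emph{Case $(0,2,0)$.} In $G_2$ the columns are $\{i,i'\}$ and $\{j,j'\}$, so both are touched. By (T4) the entering state is equivalent to $[1,-1,1]$. Then either $h=0$ and $|m|=|g|=|p|$, or $m=0$. Neither \eqref{B1} nor \eqref{B2} can hold.

\smallskip\emph{Case $(0,0,2)$.} By (T5) and \eqref{B1}, we may take $m=1$, $p=1/\mu$, $g=(1+w)/\mu$ and $h=-1/(2-2w)$. Then $g+\mu h\ne0$, so the last step of $G_0$ is $i'$. Hence $h=-1$ and $w=1/2$, and both steps lie in the first column. The entries of the second column have ratio $7/(8\mu)$, whereas (T5) requires $(1\pm w)/\mu$.

\smallskip\emph{Case $(1,0,1)$.} Apply (T3) to the state at the end of $G_1$. If $i'$ lies in $G_1$, we may take $g=p=1$ and $1-\mu U=\pm w$, so $U>0$. The step $j'$ in $G_0$ gives $h=-1/\mu$. Then \eqref{B} gives $m=\mu/4$ and $U<0$.

If $j'$ lies in $G_1$ at the top right, we may take $U=1$ and $g=\mu$, and $h=-m$. Then \eqref{B} reads $(1-m)^2=-3m^2$, which is impossible.

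If $j'$ lies in $G_1$ at the bottom left, we may take $V=1$ and $g=\mu$, and $h=m$. Now $(1-m)^2=5m^2$ and $2m-1-\mu^2=\pm w$. These force $m=(\sqrt5-1)/4$ and $|w|=0.77\ldots$. The untouched column $(2m,\mu+\mu m)$ of $G_0$ has ratio $(1\pm w)/\mu$, which forces $|w|=0.52\ldots$.

\smallskip\emph{Case $(0,1,1)$, first kind.} Take $m=1$. After a sign change if necessary, $G_2$ touches the second column of the first array in~\eqref{kinds}. Balance gives
\begin{equation}\label{bal}
(1+\mu)^2(g-1)^2=2(1-\mu)(g+1)^2.
\end{equation}
If $i'$ lies in $G_0$, then \eqref{B1} gives $h=-1$ and $(g-\mu)^2=3\nu$. If $j'$ lies in $G_0$, then $g=-\mu h$, and \eqref{B1} gives $g+1/g=2(2-\mu^2)/\mu$. The following $G_0$ starts from $[1+x,1-x,1]$ with $x^2=2-2\mu$.

Suppose $j'$ lies in $G_0$. Then \eqref{B2} would give $u^2=-3\nu g^2$, so every cycle is of the first kind. Equation~\eqref{bal} gives $\mu^2+5\mu=2$ and $g+1/g=10$. In particular $\mu=(\sqrt{33}-5)/2>0$, so no cycle needs the sign change. The untouched column of $G_0$ is proportional to $(\mu+g,1+\mu g)$. One of its two entry ratios is $1\pm x$, which means $(1+g^{\pm1})^2=2-2\mu$. So $12g^{\pm1}=2-2\mu$. This is impossible, since $g=5\pm\sqrt{24}$.

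Thus $i'$ lies in $G_0$ and $j'$ lies in $G_2$. By (T1), the entries $Z$ at the start of $G_0$ lie on the antidiagonal of the normal form. Let $\sigma$ be the other entry of the untouched column of $G_0$, divided by its entry $Z$. We compute $\sigma$ once from the preceding cycle and once from the insert that follows.

\smallskip\emph{Case $(0,1,1)$, conclusion.} A cycle of the first kind satisfies \eqref{bal} and $g=\mu\pm\sqrt{3\nu}$, with one of the two signs of $\mu$. Put $r=\pm\sqrt{(1-\mu)/(1+\mu)}$, so that $g=\mu+\sqrt3\,r(1+\mu)$. Then \eqref{bal} becomes
\[
(\sqrt3-r)^2=(1+r^2)(1+\sqrt3r)^2,\quad\text{or}\quad 3r^4+2\sqrt3r^3+3r^2+4\sqrt3r-2=0.
\]
This polynomial is strictly convex, and it changes sign on $(0.25,0.26)$ and on $(-1.64,-1.62)$. Hence
\begin{equation}\label{range}
0.44<|\mu|<0.46\qquad\text{or}\qquad0.87<|\mu|<0.89.
\end{equation}

For a cycle of the second kind, take $\mu>0$, $g=1$, $m=\mu$ and $h=\epsilon\mu$, where $\epsilon=\pm1$. Put $s=-\epsilon u$, so $s^2=\nu(1+4\epsilon\mu^2)$. The step $j'$ is in the first column of the second array in~\eqref{kinds}, at the top if $\epsilon=-1$ and at the bottom if $\epsilon=1$. Its pivot is $P=1+\mu+s$, and balance gives
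\begin{equation}\label{Peq}
P^2=4\mu(1+s^2/\nu)=8\mu(1+2\epsilon\mu^2).
\end{equation}
This is incompatible with~\eqref{range}. On the first interval, the right side is below $2.2$ but above $2.1$ for $\epsilon=-1$, while $P^2<1.3$ or $P^2>3.2$. For $\epsilon=1$ it lies in $(4.8,5.3)$, while $P^2<0.1$ or $P^2>6.7$. On the second interval $\epsilon=1$, and the right side exceeds $17$ while $P^2<9$.

So all cycles are of the same kind. If it is the first kind, they all use the same sign of $\mu$, because the two roots $r$ give different values of $|\mu|$. Then $\sigma=1\pm x$ from the preceding cycle, and $\sigma=(1+\mu^2)/(2\mu)$ from the insert. Hence $(1-\mu)^3=8\mu^2$ and $\mu=\sqrt5-2$, contrary to~\eqref{range}.

Suppose all cycles are of the second kind. If $\epsilon=-1$, then $\mu\le1/2$. If $\epsilon=1$ and $\mu\le1/2$, then $|s|\ge1$. For $s>0$ this gives $P^2\ge(2+\mu)^2>8\mu(1+2\mu^2)$. For $s<0$ we have $|s|\le1+2\mu^2$, so $|P|\le\mu$. Both contradict~\eqref{Peq}. Thus $\mu$ determines $\epsilon$, which is the same in all cycles. In the notation of (T1), the state at the end of $G_2$ has $Z=P-2\mu$, $y=P-2$ and $x=\pm(1+\mu)y$. Hence
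\[
\sigma\in\{(2+\mu)y/Z,\ -\mu y/Z\}.
\]

Let $\epsilon=-1$. Then $1-2\mu\le|s|<1$, and $P^2<9/4$ by~\eqref{Peq}. So $s<0$ in every cycle, and $2\sqrt\mu\le P<2$. It follows that $\sigma\le\mu(2-P)/(P-2\mu)\le\sqrt\mu$. But the insert gives $\sigma=(1+\mu^2-s/\mu)/(2\mu)>1$.

Let $\epsilon=1$, so $\mu>1/2$. The insert gives $\sigma=2\mu/(1+\mu^2)<1$. We have $s/(1-\mu)=(1+y/Z)/(1-y/Z)$, and the square of this number is $(1+\mu)(1+4\mu^2)/(1-\mu)>6$. Hence $y/Z>2/5$, so either $\sigma>1$ or $\sigma<0$. This is a contradiction.
\end{proof}

For the remaining case we use the standard fact that the $2$-adic valuation extends to a valuation $\ord:\mathbb R\to\mathbb R\cup\{\infty\}$ with $\ord2=1$ (see~\cite{Mon}). We call $z$ \emph{integral} if $\ord z\ge0$, and a \emph{unit} if $\ord z=0$. The sign $\equiv$ will mean that the difference has positive order.

\begin{Proposition}\label{pr:adic}
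There are two inserts.
\end{Proposition}

\begin{proof}
Otherwise $G_1$ and $G_2$ have one step each and $G_0$ is empty. The entering state is equivalent to an array $[X,Y,Z]$ from (T1), with the label used in $G_2$ at an entry $Z$. After a sign change if necessary, its normal form is
\begin{align*}
\text{(I)}\quad&\smat ZXYZ,&2h&=Z-X,&g&=Y-\mu h,&p&=Z+\mu h,\\
\text{or (II)}\quad&\smat YZZX,&2h&=Y-Z,&g&=Z-\mu h,&p&=X+\mu h.
\end{align*}
If $\{i',j'\}$ is a row in $G_1$, the step in $G_2$ has type Z. We are then in (I) if $j'$ lies in $G_1$, and in (II) if $i'$ does. If $\{i',j'\}$ is a column in $G_1$, the step in $G_2$ has type X and we are in (II).

\smallskip\emph{Type Z.} By (T2), $X=1+ew\xi$, $Y=1-ew\xi$ and $Z=\mu-w/\xi$, where $e=\pm1$ and $\xi^2-\xi^{-2}=1$. Thus $\xi$ is a unit. The numbers $\alpha=e\xi+1/\xi$ and $\beta=e\xi-1/\xi$ have product $1$, and $\alpha\equiv\beta\equiv1$. The energy condition and a direct calculation give
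\begin{equation}\label{Zid}
p^2=4e(\mu+w\xi),\qquad (X\pm Z)(Y\pm Z)=2Z(\mu\pm1).
\end{equation}

Suppose $\ord\mu=-s<0$. Then $\ord w=-s$, and $X,Z,p$ have order at least $-s$, so $h$ is integral. One of $X-Z$, $Y-Z$ is $\pm2h$, and their difference is $2ew\xi$. So their product has order at least $2-s$, and $\ord Z\ge1$. But then $1=\mu^2+w^2=w^2\xi^2+2Zw/\xi+Z^2$ has order $-2s$. Hence $\mu$ and $w$ are integral, and $\mu+w\equiv1$.

Let $\kappa,\ell$ be the parameters of (T1) at the end of the following $G_1$. The next step again has type Z, so $\ell\pm\kappa$, $2\kappa$ and $2\ell$ are units.

In (II) we have $V-\mu g=\kappa wg$ and $g-\mu U=\ell wg$. With $P=w+\alpha-\beta\mu$, substitution gives $p-g=wP$ and $g-\mu U=\nu g+\mu w(2\alpha-P)$. Therefore
\[
\kappa g=\mu P,\qquad(\ell-w)g=\mu(2\alpha-P),\qquad(\kappa+\ell-w)P=2\kappa\alpha.
\]
The last right side is a unit, but $P\equiv0$. This is a contradiction.

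In (I) we have $g-\mu U=\kappa wU$ and $V-\mu g=\ell wU$. With $P=\beta-\alpha\mu-w\equiv0$, substitution gives $p-g=wP$ and $\mu(g-\mu U)=\nu U+w(P-2\beta)$. Therefore
\[
\ell U=\mu P,\qquad(\ell-\kappa+\mu w+\nu\kappa)P=2\ell\beta.
\]
These imply $\ord U>1$ and $\ord\nu<1$. Since $\ord p\ge1$, the number $X+Z=U+\mu p$ has order at least $1$, and so has $Y+Z$. By~\eqref{Zid}, $\ord Z+\ord(1+\mu)\ge1$, so $Z\equiv0$. Together with $\mu+w\equiv1$, this makes $\mu$ and $w$ units, and hence also $1+\mu$. Thus $Z$, $X$, $h=(p-Z)/\mu$ and $m=X+h$ all have order at least $1$. Also $p^2=4e(Z+w(\xi+1/\xi))$ gives $\ord p=1$. So $U=2m-\mu p$ has order $1$, a contradiction.

\smallskip\emph{Type X.} Here $Z=1$, $X=y+x$ and $Y=y-x$, where $y=\mu+w\kappa$, $x=w\ell$ and $\ell^2=1+\kappa^2$. By (T2), $(\mu\kappa-w)^2=1-\kappa^4$, that is,
\begin{equation}\label{quartic}
\kappa^4+\mu^2\kappa^2-2\mu w\kappa-\mu^2=0.
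\end{equation}
Since $(\mu\kappa-w)^2+y^2=\ell^2$, we have $y=\pm\kappa\ell$. The energy condition and $x^2=1-2\mu y+y^2$ give
\begin{equation}\label{Xid}
p^2=4\kappa\ell=\pm4y,\qquad 2h(h+x)=y(\mu-1).
\end{equation}
The column $(g,V)$ is untouched in $G_1$, and the next step again has type X. So for some root $\kappa'$ of~\eqref{quartic} and one of the two exponents,
\begin{equation}\label{close}
2(V/g)^{\pm1}-2\mu=w(\kappa'-1/\kappa').
\end{equation}

Suppose $\ord\mu=-s<0$. Then $\ord w=-s$, and \eqref{quartic} gives $\ord\kappa\in\{0,-s\}$. If $\ord\kappa=0$, the identity $x\ell=\kappa y-(\mu\kappa-w)$ shows that $x=\pm\kappa^2\pm\sqrt{1-\kappa^2}$ is integral. So $\ell=x/w\equiv0$, whence $\kappa^2\equiv1$, $x$ is a unit and $\ord y=s$. Also $h=(p-X)/\mu$ is integral. In the second equation of~\eqref{Xid} the right side is a unit and the left side is not. If $\ord\kappa=-s$, then $\ord x=\ord y=-2s$ and $\ord p=1-s$. From $(2+\mu)h=p-1-2x$ we get $\ord h>-s$. Now the right side has order $-3s$, and the left side has larger order.

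Suppose $\ord\mu=s>0$. Then $\kappa\equiv\kappa'\equiv y\equiv p\equiv0$, while $w,x,X$ are units. So $\ord h=-s$, and \eqref{Xid} gives $\ord y=1-2s>0$ and $\ord V=3/2$. The number $g=2h+2x+2-p$ has order $1-s$. Hence $0<\ord(V/g)<1$. The left side of~\eqref{close} has positive order, and the right side has negative order.

Finally, let $\mu$ be a unit. Then $\kappa$ is a unit. So is $\ell$, since otherwise $x\equiv y\equiv0$, contrary to $x^2=1-2\mu y+y^2$. The same reasoning applies to $\kappa'$, so the right side of~\eqref{close} has order $\ord w$. Next, $\ord p=1$ and $h$ is integral. By~\eqref{Xid}, the numbers $1\pm\mu$ and $w$ have order at least $1$. Thus
\[
p-g=w\big((1+\mu)\kappa+(1-\mu)\ell-w\big)
\]
has order at least $1+\ord w$, and $\ord g=\ord V=1$. Since $V-\mu g=\mu(p-g)$ and $g-\mu V=\nu g-\mu^2(p-g)$, the left side of~\eqref{close} has order at least $1+\ord w$. This is a contradiction.
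\end{proof}

\subsection{Two inserts}

\begin{Proposition}\label{pr:two}
There cannot be two inserts.
\end{Proposition}

\begin{proof}
Suppose there are. All gaps are empty. We may assume that the round with the insert $ij$ is followed by the round with the second insert, and then by the plain round. The labels $i',j'$ lie in different rows of $[U,V,g]$, hence in its first column. The normal form of the second insert is
\[
\text{(I)}\ \mat{\epsilon g}U{\epsilon V}g\ \text{ if $j'$ is last},\qquad
\text{(II)}\ \mat{\epsilon V}g{\epsilon g}U\ \text{ if $i'$ is last}.
\]
The sign $\epsilon=\pm1$ may depend on the cycle. Put $\lambda=\epsilon\mu$, and mark the parameters of the second insert by primes.

The outcome of the second insert is balanced. In (II) it is never of the first kind. Indeed, $p'=1$ and $m'=\mu$ give $g'=\lambda-\epsilon(1+\lambda)h'$, and \eqref{B1} becomes $(\lambda(1-\lambda)+\epsilon(1+\lambda)h')^2+\nu\mu^2=0$.

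The plain round produces one of the arrays~\eqref{kinds}, with $i,j$ on the main diagonal. For the first array, we make a sign change if necessary, so that the column of $j$ has opposite entries. For the second array, we keep $\mu>0$ and scale its parameter $g$ to $1$. There $j$ lies in the column of larger energy, so the normal form is
\begin{equation}\label{second}
\mat{\epsilon_0(\mu-1+u)}{1+\mu-u}{\epsilon_0(1-\mu+u)}{1+\mu+u},\qquad\epsilon_0=\pm1.
\end{equation}

\smallskip\emph{Step 1: the first array, and \eqref{second} with $\epsilon_0=1$, do not occur.} In both situations $2m=(1+\mu)g-(1-\mu)p$, and respectively
\begin{equation}\label{hval}
2h=g+p\qquad\text{or}\qquad 2h=g+p-4m/\mu,\quad\mu>0.
\end{equation}
With $f=g-p$ we have $U=\mu g+f$ and $V=\mu(g-f)$. The energy condition for the second insert gives $p'=ef$ with $e=\pm1$.

In (II) this becomes $\mu m'=(e-1)f$, where $2m'=(1+\lambda)g-\lambda f$. Thus $f\ne0$. Also $g'=(2\epsilon-\mu)m'+\mu f$. The condition $m'=\mu g'$ gives $\mu^3=(e-1)(1-\lambda)^2\le0$. But in (II) only the second array occurs, so $\mu>0$.

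In (I) the equation $p'=ef$ reads
\[
(2-\lambda)(1+\lambda)g=(2e+\mu)f.
\]
Here $2m'=\epsilon(1+\lambda)g+f$ and $g'=(1+\lambda)g-(\lambda+e)f$. The condition $m'=\mu p'$ gives $e\epsilon(1-\lambda)^2=-1$, which is impossible. The condition $m'=\mu g'$ gives $(e+\epsilon)\nu+\mu^2(2-\lambda)=0$. Hence $e=\epsilon=-1$ and $\mu^3+4\mu^2=2$. Taking $g=1$ and computing $h$ from~\eqref{B}, the two roots in $(-1,1)$ give
\[
(\mu,m,p,h)\approx(0.655,\,0.538,\,1.680,\,-0.22),\qquad(-0.789,\,-1.484,\,1.777,\,0.38).
\]
However, \eqref{hval} requires $h\approx1.34$ or $-0.30$ for the first root, and $h\approx1.39$ for the second.

\smallskip\emph{Step 2.} So every cycle has the form~\eqref{second} with $\epsilon_0=-1$. Then $m=1-u$, $p=\mu+\nu+u$, $g=\mu-\nu-u$ and $m'=\mu g'$. The energy condition for the first insert is
\begin{equation}\label{C}
p^2=4\mu(1+u^2/\nu).
\end{equation}

In (II), $m'=\mu g'$ reads $\lambda(1+\mu^2)p+(\nu-2\lambda)g=0$. Since $|p|\ge2\sqrt\mu>p+g>0$, we have $pg<0$. So $\epsilon=1$ in every cycle, and
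\[
(\nu+u)(1-3\mu-\mu^2-\mu^3)=\mu\nu(1-\mu).
\]
In the preceding cycle $h'/g'=(\mu-1)/(1+\mu)$, so \eqref{B2} gives $u^2=\nu-4\mu(1-\mu)^2$. If $u>0$, the display forces $\mu<0.3$. Then $u>0.56$ and $p^2>1.56^2>8\mu$, contrary to~\eqref{C}. If $u\le0$, then $0<p\le\mu+\nu-u^2=\mu+4\mu(1-\mu)^2<2\sqrt\mu$, again contrary to~\eqref{C}.

In (I), apply the Cauchy--Schwarz inequality to~\eqref{C}. It gives $4\mu\le(\mu+\nu)^2+\nu\le25/16+\nu$, so $\mu<0.6$. The condition $m'=\mu g'$ reads $\epsilon(1+\mu^2)g+\nu U=2\lambda V$, and this determines $u$. The parameter of the next cycle is $u'=2\mu-2\mu^2(g+\epsilon V)/(\epsilon g+U)$. Substitution gives
\begin{align*}
\epsilon=1:&\quad u=\frac{\nu(1-4\mu^2+\mu^3)}{3+\mu+\mu^2-\mu^3},&
u'&=\frac{2+3\mu-7\mu^2+3\mu^3-\mu^4}{4-3\mu},\\
\epsilon=-1:&\quad u=\frac{(3-2\mu-\mu^2)(1+\mu^3)}{1+\mu-5\mu^2-\mu^3},&
u'&=\frac{-2+5\mu+7\mu^2+\mu^3+\mu^4}{4+3\mu}.
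\end{align*}
For $0<\mu<0.6$, the first line has $|u|<1/3$ and $3/8<u'<1.2$. The second has $|u|>1.3$ and $|u'|<1$. Since $u'$ must be one of the two values of $u$, the sign $\epsilon=1$ never occurs. But $\epsilon=-1$ cannot occur twice in succession either.
\end{proof}

\section{Proof of Theorem~\ref{tm:main}}\label{sec:proof}

If $S(A^{(k)})\not\to0$, then Proposition~\ref{pr:red} applies, and Propositions~\ref{pr:adic} and~\ref{pr:two} contradict each other. So $S(A^{(k)})\to0$, and by Lemma~\ref{lm:diag} the sequence converges to a diagonal matrix.

It remains to prove the inequality. Each cluster $I$ now belongs to an eigenvalue $\lambda$ of multiplicity $|I|$. If $|I|\ge n-1$, then $A^{(k)}$ differs from a scalar matrix by $\pm zz^T$. After the step $(i,j)$ one of $z_i,z_j$ is zero, and zero components stay zero. So one sweep diagonalizes $A$.

We may therefore assume that all clusters have at most three elements. Of any two clusters, one then has at most two. Subtracting $\lambda$ from the diagonal of $A^{(k)}$ gives a matrix of rank $n-|I|$. For large $k$, its Schur complement on $I$ vanishes. Hence the off-diagonal entries inside clusters are $O(S^2(A^{(k)}))$, as observed by Wilkinson~\cite{Wil}.

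Suppose no $\gamma<1$ works. Then there are processes and arbitrarily late sweeps $t$ with $S(A^{[t+2]})/S(A^{[t]})\to1$. We may assume that $n$, the ordering and the clusters are the same in all of them. Choose each $t$ late enough, divide the off-diagonal parts by $S(A^{[t]})$, and pass to a convergent subsequence. We obtain two sweeps of a nonzero process in which all pivots, all entries inside clusters, and all angles between clusters vanish.

Take a block $I\times J$ with $|I|\le3$ and $|J|\le2$. Follow it for one cycle, starting just after the rotation inside $J$ if there is one. Until that rotation recurs, each column is changed only by rotations inside $I$, and each of its entries vanishes at some time. By adding zero coordinates and zero angles and renumbering, we may assume that the rotations are $(1,2),(2,3),(1,3)$, in this order.

Let $m_r$ be the modulus of coordinate $r$ between its two rotations. Either $m_r=0$, or that coordinate vanishes before its first rotation or after its second. These alternatives give
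\[
\begin{array}{c|ccc}
&r=1&r=2&r=3\\\hline
\text{before}&m_1\le m_2&m_2\le m_1&m_3\le m_2/\sqrt2\\
\text{after}&m_1\le m_3&m_2\le m_3/\sqrt2&m_3\le m_1
\end{array}
\]
Suppose $M=\max m_r>0$. Then $m_1=M$. If coordinate $1$ vanishes before $(1,2)$, then $m_2=M$, so coordinate $2$ also vanishes before $(1,2)$. This gives $m_1=0$. If coordinate $1$ vanishes after $(1,3)$, then so does coordinate $3$, and again $m_1=0$. Hence $M=0$, and the column is zero. So all blocks vanish, a contradiction. \qed

\section{An application to the one-sided Jacobi method}\label{sec:appl}

For a real $m\times n$ matrix $F^{(0)}=F$ with $m\ge n$, the one-sided Jacobi method computes $F^{(k+1)}=F^{(k)}R_k$. The rotation $R_k$ is defined by~\eqref{angle} for the Gram matrix $(F^{(k)})^TF^{(k)}$.

\begin{Corollary}
Let $n\le5$. Under every cyclic strategy, the inner products of distinct columns of $F^{(k)}$ tend to zero, and the column norms converge to the singular values of $F$.
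\end{Corollary}

\begin{proof}
The Gram matrices are the Jacobi iterates of $F^TF$, so Theorem~\ref{tm:main} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHp} E. Begovi\'c Kova\v c, V. Hari, \emph{On the global convergence of the Jacobi method for symmetric matrices of order 4 under parallel strategies}, Linear Algebra Appl. 524 (2017); arXiv:1701.02334.

\bibitem{BH4} E. Begovi\'c Kova\v c, V. Hari, \emph{Jacobi method for symmetric $4\times4$ matrices converges for every cyclic pivot strategy}, Numer. Algorithms 78 (2018); arXiv:1701.02387.

\bibitem{BP} K. W. Brodlie, M. J. D. Powell, \emph{On the convergence of cyclic Jacobi methods}, J. Inst. Math. Appl. 15 (1975), 279--287.

\bibitem{FH} G. E. Forsythe, P. Henrici, \emph{The cyclic Jacobi method for computing the principal values of a complex matrix}, Trans. Amer. Math. Soc. 94 (1960), 1--23.

\bibitem{Han} E. R. Hansen, \emph{On cyclic Jacobi methods}, J. Soc. Indust. Appl. Math. 11 (1963), 448--459.

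\bibitem{H25} V. Hari, \emph{Global and quadratic convergence of the block Jacobi method for Hermitian matrices under the de Rijk pivot strategy}, Electron. Trans. Numer. Anal. 63 (2025), 83--128.

\bibitem{HB} V. Hari, E. Begovi\'c Kova\v c, \emph{Convergence of the cyclic and quasi-cyclic block Jacobi methods}, Electron. Trans. Numer. Anal. 46 (2017); arXiv:1604.05825.

\bibitem{HBc} V. Hari, E. Begovi\'c Kova\v c, \emph{On the convergence of complex Jacobi methods}, arXiv:1810.12720.

\bibitem{Hen} P. Henrici, \emph{On the speed of convergence of cyclic and quasicyclic Jacobi methods for computing eigenvalues of Hermitian matrices}, J. Soc. Indust. Appl. Math. 6 (1958), 144--162.

\bibitem{HZ} P. Henrici, K. Zimmermann, \emph{An estimate for the norms of certain cyclic Jacobi operators}, Linear Algebra Appl. 1 (1968), 489--501.

\bibitem{Mas} W. F. Mascarenhas, \emph{On the convergence of the Jacobi method for arbitrary orderings}, SIAM J. Matrix Anal. Appl. 16 (1995), 1197--1209.

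\bibitem{Mon} P. Monsky, \emph{On dividing a square into triangles}, Amer. Math. Monthly 77 (1970), 161--164.

\bibitem{SS} G. Shroff, R. Schreiber, \emph{On the convergence of the cyclic Jacobi method for parallel block orderings}, SIAM J. Matrix Anal. Appl. 10 (1989), 326--346.

\bibitem{Wil} J. H. Wilkinson, \emph{Almost diagonal matrices with multiple or close eigenvalues}, Linear Algebra Appl. 1 (1968), 1--12.

\end{thebibliography}

\end{document}
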